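# Sharp mixing and bandwidth conditions for the bootstrap in functional nonparametric regression with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies bootstrap approximations to the law of the kernel regression estimator with a functional predictor, when the errors as well as the predictors are serially dependent. The sample is stationary and α-mixing at rate $k^{-a}$, $a>2$. The smoothing ball has probability $F$, and two observations fall in it together with probability $O(F^{1+v})$. We assume local moment bounds and a consistency condition on the pilot estimator, for which explicit sufficient conditions are given. The wild bootstrap is then valid if $v(a-1)>1$ or $nF^{v(a+1)}\to0$. So is the naive bootstrap, for homoscedastic errors and consistent residuals. Whenever this condition fails, both procedures undercover in some model with bounded errors. We propose a block wild bootstrap with automatic block length. For bounded errors, and under a smoothness and a nondegeneracy condition, it is valid whenever $\min\{nF^{v(a+1)},\,n^{2/(a+1)}/(nF)\}\to0$. Whenever this second condition fails, no procedure estimates the law consistently in all such models. A sufficient condition is also obtained for unbounded errors when $a>3$.

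**MSC 2010 subject classifications:** 62G08, 62G09, 62G20.

**Keywords and phrases:** Functional data, bootstrap, dependent errors, confidence intervals, α-mixing.

## 1. Introduction

When a process is recorded in continuous time, it is natural to cut its path into curves $X_1,X_2,\dots$ and to predict a feature of each curve from the preceding one:
$$G(X_{i+1})=m(X_i)+\varepsilon_i.\tag{1.1}$$
Kernel estimates of $m$ are asymptotically normal under mixing conditions (Masry, 2005 [10]; Delsol, 2009 [5]). Their bias and variance are hard to evaluate, so confidence intervals are usually obtained by resampling. Ferraty, Van Keilegom and Vieu (2010) [7] justified the naive and wild bootstraps for independent samples. Raña, Aneiros, Vilar and Vieu (2016) [13] treated α-mixing samples with i.i.d. errors, and left dependent errors as an open problem.

That problem arises already in (1.1). If curves older than $X_i$ help to predict $G(X_{i+1})$, the errors are not martingale differences. Resampling individual residuals may still work, because the few observations in a small ball tend to be far apart in time. This is the "whitening by windowing" effect (Hart, 1996 [8]; Neumann and Kreiss, 1998 [12]). It breaks down when the visits to the ball come in clusters.

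The aim of this paper is to locate that breakdown exactly and to find what can be done beyond it. We work under polynomial mixing, local moment bounds and a consistency condition on the pilot estimator, and obtain three results.

- The wild bootstrap remains valid with dependent errors under a condition (C1), which is weaker than the anti-clustering assumption of [13]. For convergence in probability, the lower bound on the bandwidth in [13] can be dropped. The naive bootstrap is also covered, for homoscedastic errors and consistent residuals.
- A block wild bootstrap is valid under a second condition (C2), which requires no anti-clustering. This needs a smoothness and a nondegeneracy assumption, and a mixing exponent above 3 if the errors are unbounded.
- Condition (C1) is necessary for the validity of the ordinary bootstraps over the whole class of models. For bounded errors, (C2) is necessary for the validity of *any* procedure over that class.

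Section 2 presents the model and reviews the closest work. Section 3 contains the assumptions, the algorithms and the theorems. Examples are given in Section 4 and final comments in Section 5. The proofs occupy Sections 6 and 7.

## 2. The model and the estimator

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary, with
$$Y_i=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad E(\varepsilon_i^2\mid X_i)=\sigma^2(X_i).$$
The response is real. The covariate takes values in a space $\mathcal H$ with a measurable semi-metric $d$, which is symmetric and satisfies the triangle inequality. No further independence or orthogonality is assumed. From $\mathcal S=\{(X_i,Y_i)\}_{i=1}^n$ we estimate $m$ at a fixed $\chi\in\mathcal H$ by $\widehat m_h(\chi)$, where
$$\widehat m_t(x)=\frac{\sum_{i=1}^nK(d(X_i,x)/t)\,Y_i}{\sum_{i=1}^nK(d(X_i,x)/t)}\qquad(0/0=0).$$

After [13], Zhu and Politis (2017) [19] studied the bootstrap for functional autoregressions with i.i.d. innovations. Krebs (2019) [9] allowed ergodic data and functional responses, with martingale difference errors. For correlated errors, Benhenni, Hedli-Griche and Rachdi (2017) [1] obtained mean squared error rates. Schafgans and Zinde-Walsh (2026) [16] proved asymptotic normality with mixing errors, assuming $v=1$ and $a>2p/(p-2)$ in the notation below. We know of no earlier validity theorem for these functional bootstraps with serially correlated errors.

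Dependent multipliers were introduced by Shao (2010) [17]. Drees (2015) [6] applied block multipliers to clusters of rare events, under absolute regularity and under assumed Lindeberg and covariance conditions on the block sums. Our block procedure borrows this device. What is new is the automatic block length and the exact range of validity.

## 3. Asymptotic theory

### 3.1. Assumptions

Let $B(x,t)$ be the closed ball and $F_\chi(t)=P(X_1\in B(\chi,t))$. We write
$$F=F_\chi(h),\quad N=nF,\quad I_i=1\{X_i\in B(\chi,h)\},\quad K_i=K(d(X_i,\chi)/h),\quad e_i=1+|\varepsilon_i|,$$
$$\bar m_t(x)=\frac{E\{K(d(X_1,x)/t)Y_1\}}{E\,K(d(X_1,x)/t)},\qquad \xi_i=K_i\{Y_i-\bar m_h(\chi)\}.$$
For a pilot bandwidth $b$, put $R_b=\widehat m_b-m$.

**(A1)** $m$ and $\sigma^2$ are continuous at $\chi$, and $\sigma^2(\chi)>0$. The kernel is positive and Lipschitz on $[0,1]$ and vanishes elsewhere. Moreover $h\to0$, $F\to0$ and $N\to\infty$.

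**(A2)** There are $p\in(2,\infty]$, $M<\infty$ and a ball $B_0$ around $\chi$, on which $m$ is bounded, with the following properties. On $\{X_0\in B_0\}$, $E(|\varepsilon_0|^p\mid X_0)\le M$, read as $|\varepsilon_0|\le M$ if $p=\infty$. On $\{X_0,X_k\in B_0\}$, $E(e_0^2e_k^2\mid X_0,X_k)\le M$ for all $k\ge1$.

**(A3)** The α-mixing coefficients of $(X_i,Y_i)$ satisfy $\alpha(k)\le Ck^{-a}$ with $a>2$.

**(A4)** For some $v\in[0,1]$, $\sup_{k\ge1}E(I_0I_k)\le CF^{1+v}$.

**(A5)** In probability,
$$|R_b(\chi)|+\max_{i\le n}I_i|R_b(X_i)|\to0,\qquad \sqrt N\,\frac{\sum_iK_i\{R_b(X_i)-R_b(\chi)\}}{\sum_iK_i}\to0 .$$

Assumption (A4) always holds with $v=0$. The two conditions that govern the results are the following, where $\kappa=2(p-1)/\{(p-2)(a+1)\}$, read as $2/(a+1)$ if $p=\infty$.

**(C1)** $v(a-1)>1$, or $nF^{v(a+1)}\to0$.

**(C2)** $\min\{nF^{v(a+1)},\,n^\kappa/N\}\to0$.

Some statements use one or more of three further assumptions.

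**(B1)** $\sup_{x\in B(\chi,h)}|m(x)-m(\chi)|=O(N^{-1/2})$.

**(B2)** $\liminf F^{-1}\sum_{k\in\mathbb Z}E(\xi_0\xi_k)>0$.

**(B3)** (A2) holds for every finite $p$, and $N\ge n^{\delta+2/(a+1)}$ for some $\delta>0$ and all large $n$.

We compare these with the hypotheses (H1)–(H17) of [13]. Apart from strict stationarity and the Lipschitz form of the kernel condition, (A1)–(A4) follow from (H1)–(H9). Hypothesis (H9) requires $a>p/(p-2)+1/v$, which implies (C1). Hypothesis (H10) requires, for some $\gamma>0$,
$$nF^{1+\gamma}\to\infty,\qquad a>\max\Big\{\frac4\gamma,\ \frac p{p-2}+\frac{2(p-1)}{\gamma(p-2)}\Big\}.$$
The second term of the maximum says that $\gamma/(1+\gamma)>\kappa$, so (H10) implies (C2). Thus [13] imposes both conditions, whereas we use them as alternatives. Assumption (B3) follows from (H10)–(H11). Assumption (B1) follows from (H6), that is $h\sqrt N=O(1)$, when $m$ is Lipschitz at $\chi$.

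The second limit in (A5) is the intermediate statement (8.10)–(8.11) of [13]. The next result verifies (A5) for dependent errors. Put $F_b=F_\chi(b)$ and
$$\omega(l)=\frac lb+\sup_{x\in B(\chi,h)}\frac{P(b-l<d(X_1,x)\le b+l)}{F_b},\qquad y_n=\frac{nF_b}{\sqrt N},\qquad \Sigma_n=n\{F_b\,\omega(h)\}^{1-1/a}.$$

**Proposition 3.1.** *Assume (A1)–(A3), $h\le b\to0$, and:*

*(P1) $\omega(h)\to0$, $nF_b^{1+1/a}\to\infty$, and $\sup_{x\in B(\chi,h)}|(\bar m_b-m)(x)-(\bar m_b-m)(\chi)|=o(N^{-1/2})$.*

*(P2) $B(\chi,h)$ is covered by $r_n$ balls of radius $l_n\le h$ centred in it, with $\sqrt N\,\omega(l_n)\to0$ and $r_n\Sigma_n=o(y_n^2)$.*

*Then (A5) holds. It holds almost surely if, in addition, (B3) holds and, for some $\delta>0$ and all large $n$, $y_n^2\ge n^\delta\Sigma_n$ and $y_n^{a+1}\ge r_nn^{2+\delta}$.*

These conditions are not formally weaker than (H12)–(H16), since (P2) restricts the covering number more than (H15) does. Section 4 compares the two sets.

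### 3.2. The bootstrap procedures

Each procedure generates $Y_i^*=\widehat m_b(X_i)+\varepsilon_i^*$ and computes $\widehat m^*_{hb}(\chi)=\sum_iK_iY_i^*/\sum_iK_i$. Let $\widehat\varepsilon_i=Y_i-\widehat m_b(X_i)$. Let $V_1,V_2,\dots$ be i.i.d. with mean 0 and variance 1, independent of $\mathcal S$.

**Naive bootstrap.** Draw the $\varepsilon_i^*$ independently from the centred residuals.

**Wild bootstrap.** Set $\varepsilon_i^*=\widehat\varepsilon_iV_i$.

**Block wild bootstrap.** Here the $V_j$ are taken to be bounded.

*Step 1:* Let $\widehat\ell$ be the largest power of 2 not exceeding $n/\max(1,\sum_iI_i)$.

*Step 2:* Set $\varepsilon_i^*=\{Y_i-\widehat m_h(\chi)\}\,V_{\lceil i/\widehat\ell\,\rceil}$.

The block length is thus of the order of the mean time between visits to the ball. It requires no knowledge of $a$, $v$ or $p$.

### 3.3. Asymptotic results

Let $P^{\mathcal S}$ be probability given the sample, and define
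$$T_n=\sqrt N\{\widehat m_h(\chi)-m(\chi)\},\qquad T_n^*=\sqrt N\{\widehat m_{hb}^*(\chi)-\widehat m_b(\chi)\},$$
$$\Delta_n=\sup_{y\in\mathbb R}|P^{\mathcal S}(T_n^*\le y)-P(T_n\le y)|.$$

**Theorem 3.2.** *Under (A1)–(A5) and (C1), $\Delta_n\to0$ in probability for the wild bootstrap. The same is true for the naive bootstrap if $\sigma^2(\cdot)$ is constant and*
$$n^{-1}\textstyle\sum_iR_b(X_i)^2\to0\quad\text{in probability}.\tag{3.1}$$
*If also (B1) and (B3) hold, and the limits assumed for $R_b$ are almost sure, then $\Delta_n\to0$ almost surely.*

Condition (3.1) is not listed in [13]. We need it because the naive bootstrap uses residuals far from $\chi$. Krebs [9] makes a similar assumption.

**Theorem 3.3.** *Assume (A1)–(A5). For the block wild bootstrap, $\Delta_n\to0$ in probability in each of the following cases:*

*(i) (C1) holds;*

*(ii) (C2), (B1) and (B2) hold, and either $a>3$ or $p=\infty$.*

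In both theorems the two laws are uniformly close to a common normal law. If $q^*_u$ is the $u$-quantile of $\widehat m^*_{hb}(\chi)-\widehat m_b(\chi)$ under $P^{\mathcal S}$, it follows that
$$[\,\widehat m_h(\chi)-q^*_{1-\alpha/2},\ \widehat m_h(\chi)-q^*_{\alpha/2}\,]\tag{3.2}$$
covers $m(\chi)$ with probability tending to $1-\alpha$.

For the converse, fix $a>2$, $v\in[0,1]$, the uniform kernel, and any sequence $f_n\in(0,1)$ with $f_n\to0$ and $nf_n\to\infty$. Call a model *admissible* if $m\equiv0$, $|\varepsilon_i|=1$, and there are bandwidths $h,b$ with $F=f_n$ for which (A1)–(A5), (B1), (B2) and (3.1) hold.

**Theorem 3.4.** *(i) If (C1) fails for $F=f_n$, there is an admissible model in which $\Delta_n$ does not tend to 0 in probability, for either the wild or the naive bootstrap. In that model, for every $\alpha\in(0,1)$, the coverage of (3.2) has lower limit less than $1-\alpha$.*

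*(ii) If (C2) with $p=\infty$ fails for $F=f_n$, there is a family of admissible models, sharing the same covariate process and the same $h$, with the following property. For every sequence of estimators $\widehat G_n$, there is a member of the family in which $\sup_y|\widehat G_n(y)-P(T_n\le y)|$ does not tend to 0 in probability.*

For bounded errors and $F=n^{-\varphi}$, $0<\varphi<1$, the theorems give a complete classification. In the table, "valid" means valid in every model satisfying (A1)–(A5), (B1) and (B2).

| Range of parameters | Wild bootstrap | Block wild bootstrap |
|---|---|---|
| $v(a-1)>1$ or $\varphi v(a+1)>1$ | valid | valid |
| neither, and $\varphi<\frac{a-1}{a+1}$ | not valid | valid |
| neither, and $\varphi\ge\frac{a-1}{a+1}$ | not valid | not valid, nor is any other method |

## 4. Examples

### 4.1. Fractal covariates

Suppose that $F_\chi(t)\asymp t^u$ with $u\ge1$, that $\omega(l)=O(l/b)$, and that $B(\chi,h)$ can be covered by $O((h/l)^u)$ balls of radius $l\le h$. Hypothesis (H16) of [13] gives $h=O(b^{1+u})$ and $b^{1+\lambda}\sqrt N\to0$ for some $\lambda\le1$.

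With $l_n=\min(h,b^3)$ we obtain
$$\sqrt N\,\omega(l_n)\to0,\qquad r_n=O(b^{-u}),\qquad \Sigma_n/y_n^2=O(b^{2u(1-1/a)}).$$
Also $F_b\ge cF^{1/2}\ge cn^{-1/2}$. Hence (P1)–(P2) reduce to the deterministic last part of (P1). That part holds, for instance, when $\bar m_b-m=O(b^{1+\lambda})$ uniformly near $\chi$.

### 4.2. Gaussian covariates

We start with a general observation. *If $F_\chi$ is locally Lipschitz on $(0,\infty)$, $m$ is Lipschitz at $\chi$ and $h\sqrt N\to0$, then (P1)–(P2) hold with $r_n=1$ and $l_n=h$, provided $b\to0$ slowly enough.* Indeed, for fixed small $b$,
$$\omega(h)\le h/b+\{F_\chi(b+2h)-F_\chi(b-2h)\}/F_b=O(h).$$
Moreover $\Sigma_n/y_n^2=O(F)$, and $|\bar m_b(x)-\bar m_b(\chi)|\le C\omega(h)$ on $B(\chi,h)$ by (6.5) below.

Now let $X_{i+1}=\varrho X_i+(1-\varrho^2)^{1/2}W_{i+1}$ be stationary, where $0<\varrho<1$ and the $W_i$ are independent Brownian motions on $[0,1]$. Use the supremum norm, and let $\chi$ be continuous with $\chi(0)=0$. Let the errors form an independent Gaussian AR(1) process.

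The maximal correlations decay geometrically, so (A3) holds for every $a$. Gaussian hypercontractivity (Nelson, 1973 [11]) gives $E(I_0I_k)\le F^{2/(1+\varrho)}$, so $v>0$ and (C1) holds. The function $F_\chi$ is positive and log-concave (Borell, 1974 [2]), hence locally Lipschitz. The wild and block wild bootstraps are therefore valid when $m$ is Lipschitz at $\chi$, $N\to\infty$, $h\sqrt N\to0$ and $b\to0$ slowly.

This example lies outside [13] even for i.i.d. errors. Here $F\le C\exp(-c/h^2)$, so (H6) gives $nF^{1+\gamma}=O(h^{-2}F^\gamma)\to0$, which contradicts (H10).

## 5. Concluding remarks

The necessity statements concern classes of models. A particular model, for example one with martingale difference errors, may be bootstrapped correctly outside (C1). Theorem 3.4(ii) concerns estimation of the law of $T_n$ and does not exclude conservative intervals.

We have not shown that $\kappa$ is optimal for finite $p$. Data-driven choices of $h$ and $b$, and the finite sample behaviour of the block procedure, are left for future work.

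## 6. Some technical lemmas

Assumptions (A1)–(A3) are in force throughout this section. Put $q=\lceil n^{1/(a+1)}\rceil$, so that $n\alpha(q)\le Cq$. Convergence in probability can be checked along subsequences, so under (C2) we may assume that one of its two terms tends to 0. For complex variables, $\operatorname{Cov}(U,W)=E(UW)-EU\,EW$.

We use three known inequalities.

**(I1)** (See Bradley, 2007 [3].) If $U$ and $W$ depend on observations at least $k$ apart, then $|\operatorname{Cov}(U,W)|\le C\alpha(k)^{1-2/r}\|U\|_r\|W\|_r$ for $2<r\le\infty$.

**(I2)** (Volkonskii and Rozanov, 1959 [18].) If real variables $W_1,\dots,W_k$ depend on successive time intervals at least $l$ apart, then $|E\prod e^{\mathrm iW_j}-\prod Ee^{\mathrm iW_j}|\le16(k-1)\alpha(l)$.

**(I3)** (Fuk–Nagaev inequality; Rio, 2017 [15], Theorem 6.2, for polynomial mixing.) Let $Z_j=\psi_j(X_j,Y_j)$, $j\le k$, be centred, with $\|Z_j\|_p\le\mu$ and $\sum_{i,j}|\operatorname{Cov}(Z_i,Z_j)|\le\Sigma$. For $r\ge1$ and $x>0$,
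$$P\Big(\Big|\sum_jZ_j\Big|\ge x\Big)\le C(\Sigma/x^2)^{r/2}+Ck(\mu/x)^\rho,\qquad\rho=\frac{p(a+1)}{a+p}.$$
Here $\rho=a+1$ if $p=\infty$, and $C$ depends only on $r$, $p$ and (A3).

**Lemma 6.1.** *Fix $s\in(1/a,1/2)$, or $s\in(1/a,1)$ if $p=\infty$. Let $A\subset B_0$, $k\ge1$ and $\theta\in(0,1]$ satisfy $P(X_0\in A)^2\le\theta$ and $P(X_0,X_k\in A)\le\theta$. Let $U$ depend on times $\le0$ and $W$ on times $\ge k$, with $|U|\le1_A(X_0)e_0$ and $|W|\le1_A(X_k)e_k$. Then*
$$|\operatorname{Cov}(U,W)|\le Cg_\theta(k),\qquad g_\theta(k):=\min(\theta,\theta^{1-s}k^{-as}),\qquad\sum_{k\ge1}g_\theta(k)\le C\theta^{1-1/a}.$$

*Proof.* Let $U_j=U1\{2^j\le e_0<2^{j+1}\}$ for $j\ge0$, and define $W_l$ likewise. By (A2), Markov's inequality and (I1),
$$|\operatorname{Cov}(U_j,W_l)|\le C2^{j+l}\min\{\alpha(k),\,\theta4^{-(j+l)}\}.$$
Use $\min(x,y)\le y$ and $\min(x,y)\le x^sy^{1-s}$, and sum over $j,l$. The sums converge when $s<1/2$, and they are finite sums when $p=\infty$. For the last claim, split the series at $k=\theta^{-1/a}$. □

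In particular, if $\zeta_i=\psi(X_i,Y_i)$ satisfies $|\zeta_i|\le1_A(X_i)e_i$ and $P(X_0\in A)\le\theta\le1$, then
$$\sum_{i,j\le k}|\operatorname{Cov}(\zeta_i,\zeta_j)|\le Ck\theta^{1-1/a}.\tag{6.1}$$

**Lemma 6.2.** *Let $\zeta_i=\psi_{ni}(X_i,Y_i)$ satisfy $|\zeta_i|\le CI_ie_i^2$. Under (A4) and either (C1) or (C2), $N^{-1}\sum_{i\le n}(\zeta_i-E\zeta_i)\to0$ in probability. Under (B3) it converges almost surely.*

*Proof.* First, $qF^v/N\to0$. This is clear if $nF^{v(a+1)}\to0$ or $n^\kappa=o(N)$. If $v(a-1)>1$, it follows from
$$n^{1/(a+1)}F^v/N=N^{-a/(a+1)}F^{v-1/(a+1)}.$$
Choose integers $L$ with $L/q\to\infty$ and $LF^v/N\to0$.

Since $p>2$, we have $E(I_1e_1^2;\,e_1>T)/F\to0$ as $T\to\infty$, uniformly in $n$. We may therefore assume $|\zeta_i|\le CI_i$.

Cut $[1,n]$ into intervals of length $L$. By (A4), the sum over an interval $J$ has variance at most $C|J|(F+LF^{1+v})$. After division by $N^2$, these variances add up to $O\{(1+LF^v)/N\}=o(1)$. Since $(n/L)\alpha(L)\to0$, (I2) shows that the normalized centred sum over the odd intervals tends to 0 in probability. The same holds for the even intervals.

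Under (B3), apply (I1) with $1-2/r=3/(2a)$. The absolute covariances then sum to at most $\Sigma=CnF^{1-3/(2a)}$. The ratio $N^2/\Sigma$ is of order $N^{1+3/(2a)}n^{-3/(2a)}$, which exceeds a positive power of $n$. For large $p$, the sequence $nN^{-\rho}$ is summable. Now apply (I3) with large $r$, and the Borel–Cantelli lemma. □

The next two lemmas are central limit theorems with deterministic weights. The telescoping argument in the first is a form of the Lindeberg method of Rio (1997) [14].

**Lemma 6.3.** *Assume (A4) and (C1). Let $\zeta_j=\psi_n(X_j,Y_j)$ be centred with $|\zeta_j|\le CI_je_j$, and let $c_j=c_{nj}$ be a bounded real array. Then*
$$E\exp\Big(\frac{\mathrm i}{\sqrt N}\sum_jc_j\zeta_j\Big)-\exp\Big(-\frac{E\zeta_1^2}{2N}\sum_jc_j^2\Big)\to0.$$

*Proof.* Put $z_j=\exp(\mathrm ic_j\zeta_j/\sqrt N)$ and $\theta=CF^{1+v}$. Lyapunov's condition holds by (A2), so $\prod_jEz_j$ differs from the second exponential by $o(1)$. It remains to compare $E\prod z_j$ with $\prod Ez_j$.

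For an interval $J$, let $P_j=\prod_{l\in J,\,l\le j}z_l$. Then $P_{j-1}=1+\sum_{l\in J,\,l<j}P_{l-1}(z_l-1)$, and $|z_l-1|\le CI_le_l/\sqrt N$. Lemma 6.1 gives
$$\Big|E\prod_Jz_j-\prod_JEz_j\Big|\le\sum_{j\in J}|\operatorname{Cov}(P_{j-1},z_j-1)|\le\frac{C|J|}N\sum_{1\le k<|J|}g_\theta(k).\tag{6.2}$$
If $v(a-1)>1$, take $J=[1,n]$. The bound is $O(F^{(1+v)(1-1/a)-1})=o(1)$.

Otherwise $qF^v\to0$. Choose $L$ with $L/q\to\infty$ and $LF^v\to0$; then $L=o(n)$. Cut $[1,n]$ into alternating long and short intervals, of lengths $L$ and $q$, the last one possibly truncated.

Suppose first that the weights vanish on all intervals of one kind. By (I2), the expectation factorizes over the remaining intervals with error $O((n/L)\alpha(q))=O(q/L)$. By (6.2), it factorizes within them with total error $O(nL\theta/N)=O(LF^v)$. So the lemma holds for such weights.

The short intervals contain $o(n)$ indices. The case just proved, applied to $tc_j$ for every real $t$, shows that their contribution to the normalized sum tends to 0 in probability. The general case follows. □

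**Lemma 6.4.** *Assume (B2), $n^\kappa=o(N)$, and either $a>3$ or $p=\infty$. Put $\tau_n^2=F^{-1}\sum_{k\in\mathbb Z}E(\xi_0\xi_k)$. Let $\ell\asymp1/F$ be an integer, and let $c_j$ be a bounded real array that is constant on consecutive blocks of length $\ell$. Then*
$$E\exp\Big(\frac{\mathrm i}{\tau_n\sqrt N}\sum_jc_j\xi_j\Big)-\exp\Big(-\frac1{2n}\sum_jc_j^2\Big)\to0.$$

*Proof.* We can take $s>1/(a-1)$ in Lemma 6.1. Since $q=o(\sqrt N)$, there are integers $L'$ with $q=o(L')$ and $L'=o(\sqrt N)$. Let $L=\max(\ell,L')$, so that $L=o(n)$ and $n/L=O(N)$. Use alternating intervals of lengths $L$ and $q$ as before.

*Variances.* An interval $J$ with $|J|\le L$ is cut by the $\ell$-blocks into at most $3L/\ell$ pieces. For each $k$, the number of $j\in J$ for which $j+k$ lies outside the piece of $j$ is at most
$$(3L/\ell)\min(|k|,\ell)\le3L(|k|/\ell)^s.$$
Since $s(a-1)>1$, splitting at $k=F^{-1/a}$ gives $\sum_{k\geq1}k^sg_F(k)\le CF^{1-(1+s)/a}$. Therefore
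$$\Big|\operatorname{Var}\Big(\sum_Jc_j\xi_j\Big)-\tau_n^2F\sum_Jc_j^2\Big|\le CLF^{1+s-(1+s)/a}=o(LF).$$
There are $O(n/L)$ intervals, and $\tau_n$ is bounded below. After division by $\tau_n^2N$, the variances add up to $o(1)$ over the short intervals, and to $n^{-1}\sum_jc_j^2+o(1)$ over the long ones.

By (I2), the short intervals are negligible and the sums over the long ones may be treated as independent. Only the Lindeberg condition remains.

*Lindeberg condition.* Each block sum is bounded by a constant times a copy of $A=\sum_{j\le L}|\xi_j|$. We have $EA\le CLF\le C(1+L')=o(\sqrt N)$. By (6.1), the absolute covariances of the terms of $A$ sum to at most
$$CLF^{1-1/a}\le C(F^{-1/a}+L')\le CN^{3/4}.$$
Here we used $F^{-1/a}\le n^{1/a}\le N^{(a+1)/(2a)}$ for large $n$.

Fix $\eta>0$. By (I3) with $r=16$, for large $n$ and all $x\ge\eta\sqrt N$,
$$P(A>x)\le C(N^{3/4}/x^2)^8+CL(F^{1/p}/x)^\rho.$$
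Note that $\kappa=(1/\rho-1/p)/(1/2-1/p)$. Since $n^\kappa=o(N)$ and $N\le n$, we have $\kappa<1$, that is, $\rho>2$. Integrating the tail yields
$$\frac n{LN}E(A^2;\,A>\eta\sqrt N)\le\frac{C_\eta}N+C_\eta\,n\Big(\frac{F^{1/p}}{\sqrt N}\Big)^\rho=\frac{C_\eta}N+C_\eta\Big(\frac{n^\kappa}N\Big)^{\rho(1/2-1/p)}\to0.\qquad\square$$

*Proof of Proposition 3.1.* Write $k_x(y)=K(d(y,x)/b)$. For $x,x'\in B(\chi,h)$ with $d(x,x')\le l\le h$, the triangle inequality gives
$$|k_x(y)-k_{x'}(y)|\le H_{x',l}(y):=C\frac lb1\{d(y,\chi)\le b+h\}+C1\{b-l<d(y,x')\le b+l\}.\tag{6.3}$$
Since $F_\chi(b+h)\le\{1+\omega(h)\}F_b$, we have $E\{H_{x',l}(X_1)e_1\}\le C\omega(l)F_b$.

Let $Z_i=(Y_i,1)$, and define the vectors
$$z(x)=F_b^{-1}E\{k_x(X_1)Z_1\},\qquad u(x)=(nF_b)^{-1}\sum_ik_x(X_i)Z_i-z(x).$$
Let $x_1,\dots,x_{r_n}$ be the centres in (P2). Consider the $O(r_n)$ sequences, indexed by $i$,
$$(k_{x_j}-k_\chi)(X_i)Z_i,\qquad H_{x_j,l_n}(X_i)e_i,\qquad\omega(h)k_\chi(X_i)Z_i.$$
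Each is a sum of two parts. One is bounded by $C\omega(h)e_i1\{d(X_i,\chi)\le b+h\}$. The other is bounded by $Ce_i1_A(X_i)$, for a set $A$ of probability at most $\omega(h)F_b$. By (6.1), the absolute covariances of each part sum to $O(\Sigma_n)$.

By Chebyshev's inequality and (P2), the largest of the corresponding centred sums is $o_P(y_n)$. Using (6.3) to pass from the centres to all points of the ball, we obtain
$$\sup_{x\in B(\chi,h)}|u(x)-u(\chi)|+\omega(h)|u(\chi)|=o_P(N^{-1/2}).\tag{6.4}$$
Also $u(\chi)=o_P(1)$ by (6.1) and (P1).

The map $\Psi(g,f)=g/f$ has bounded first and second derivatives near $z(\chi)$, whose second coordinate is bounded below. We have $\bar m_b=\Psi(z)$ and $\widehat m_b=\Psi(z+u)$. By (6.3), on $B(\chi,h)$,
$$|z(x)-z(\chi)|+|\bar m_b(x)-\bar m_b(\chi)|\le C\omega(h).\tag{6.5}$$
Hence, with probability tending to one,
$$|(\widehat m_b-\bar m_b)(x)-(\widehat m_b-\bar m_b)(\chi)|\le C|u(x)-u(\chi)|+C\omega(h)|u(\chi)|.$$
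By (6.4) and (P1), $\sup_{B(\chi,h)}|R_b(x)-R_b(\chi)|=o_P(N^{-1/2})$. Since $\bar m_b(\chi)\to m(\chi)$, also $R_b(\chi)=o_P(1)$. This proves (A5).

For the almost sure version, replace Chebyshev's inequality by (I3). The probability that some centred sum exceeds $\eta y_n$ is at most $C_\eta r_n(n^{-\delta r/2}+ny_n^{-\rho})$. Since $y_n\le n$ and $r_n\le n^{a-1}$, this is summable for large $r$ and $p$. The term $u(\chi)$ is handled in the same way, because (B3) gives $nF_b^{1+1/a}\ge n^{1/a}$ and $nF_b\ge N$. □

## 7. Proofs of the theorems

### 7.1. Proof of Theorem 3.2

Put
$$\nu_n=EK_1/F,\qquad\beta_n=\sqrt N\{\bar m_h(\chi)-m(\chi)\},\qquad\tau_n^2=E\xi_1^2/F=\sigma^2(\chi)EK_1^2/F+o(1).$$
Both $\nu_n$ and $\tau_n$ are bounded away from 0 and infinity. Lemma 6.2, and a union bound based on (A2), give in probability
$$\frac{\sum K_i}N-\nu_n\to0,\quad\frac{\sum K_i^2}N-\frac{EK_1^2}F\to0,\quad\frac{\sum K_i^2\varepsilon_i^2}N-\tau_n^2\to0,\quad\max_i\frac{I_i|\varepsilon_i|}{\sqrt N}\to0.\tag{7.1}$$
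When $\sum K_i>0$,
$$T_n=\beta_n+\frac{N^{-1/2}\sum\xi_i}{N^{-1}\sum K_i},\qquad T_n^*=\widehat\beta_n+\frac{N^{-1/2}\sum K_i\varepsilon_i^*}{N^{-1}\sum K_i},\tag{7.2}$$
where $\widehat\beta_n=\sqrt N\sum K_i\{\widehat m_b(X_i)-\widehat m_b(\chi)\}/\sum K_i$. Lemma 6.3 yields
$$(\nu_n/\tau_n)(T_n-\beta_n)\xrightarrow{d}\mathcal N(0,1).\tag{7.3}$$

By (A5),
$$\widehat\beta_n-\beta_n=\frac{N^{-1/2}\sum K_i\{m(X_i)-\bar m_h(\chi)\}}{N^{-1}\sum K_i}+o_P(1).$$
The summands are centred and have second moment $o(F)$, so Lemma 6.3 gives
$$\widehat\beta_n-\beta_n=o_P(1).\tag{7.4}$$
Under (B1), (7.4) also follows from Lemma 6.2, applied to $\sqrt NK_i\{m(X_i)-\bar m_h(\chi)\}$.

By (7.1)–(7.4) and Pólya's theorem, it suffices to show that
$$\text{the conditional law of }(\tau_n\sqrt N)^{-1}\textstyle\sum K_i\varepsilon_i^*\text{ tends to }\mathcal N(0,1)\text{ in probability.}\tag{7.5}$$

*Wild bootstrap.* By (A5), the last two limits in (7.1) hold with $\widehat\varepsilon_i$ in place of $\varepsilon_i$. Thus the weights $K_i\widehat\varepsilon_i/(\tau_n\sqrt N)$ are uniformly small and their squares sum to $1+o_P(1)$. Lindeberg's theorem for the i.i.d. variables $V_i$ gives (7.5).

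*Naive bootstrap.* By the ergodic theorem and (3.1), the empirical law of the centred residuals tends to the law of $\varepsilon_1$ in the quadratic Wasserstein distance. Given $\mathcal S$, couple the $\varepsilon_i^*$ with i.i.d. copies $\varepsilon_i'$ of $\varepsilon_1$ so that $E^{\mathcal S}(\varepsilon_1^*-\varepsilon_1')^2=o_P(1)$. Then $N^{-1/2}\sum K_i(\varepsilon_i^*-\varepsilon_i')$ has conditional mean 0 and conditional variance $o_P(1)$. Lindeberg's theorem for $\sum K_i\varepsilon_i'$ gives (7.5).

Under the additional assumptions, Lemma 6.2 holds almost surely. So does the last limit in (7.1), by (B3) and the Borel–Cantelli lemma. Hence (7.4) and (7.5) hold almost surely. □

### 7.2. Proof of Theorem 3.3

Passing to subsequences, we may assume that either (C1) or the hypotheses of Lemma 6.4 hold. Define $\tau_n$ as in Section 7.1 in the first case, and as in Lemma 6.4 in the second. In both cases the first limit in (7.1) holds, and so do (7.2)–(7.4). It remains to prove (7.5).

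By Lemma 6.2, $\sum I_i/N\to1$. With probability tending to one, $\widehat\ell$ therefore takes one of three deterministic values of order $1/F$. So it suffices to treat a deterministic $\ell\asymp1/F$. Put $W_i=V_{\lceil i/\ell\rceil}$. Since $\ell=o(n)$, we have $n^{-1}\sum W_i\to0$ and $n^{-1}\sum W_i^2\to1$ in probability. Now
$$\sum K_i\varepsilon_i^*=\sum W_i\xi_i-\{\widehat m_h(\chi)-\bar m_h(\chi)\}\sum W_iK_i.$$
Lemmas 6.2–6.4 hold for every permitted array of weights. They therefore hold uniformly over arrays with a common bound, and may be applied conditionally on $(W_i)$.

Lemma 6.2 gives $\sum W_iK_i=o_P(N)$. By (7.3), the factor in braces is $O_P(\tau_n/\sqrt N)$. The second term is thus $o_P(\tau_n\sqrt N)$.

For the first term we use the device of two independent bootstrap replicates (see Bücher and Kojadinovic, 2019 [4]). Let
$$\widehat\phi_n(t)=E^{\mathcal S}\exp\Big\{\mathrm it\sum W_j\xi_j/(\tau_n\sqrt N)\Big\},$$
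and let $(W_j')$ be an independent copy of $(W_j)$. Lemma 6.3 or 6.4, applied with the weights $tW_j$ and $t(W_j-W_j')$, gives
$$E\widehat\phi_n(t)\to e^{-t^2/2},\qquad E|\widehat\phi_n(t)|^2\to e^{-t^2}.$$
Hence $\widehat\phi_n(t)\to e^{-t^2/2}$ in $L^2$ for every $t$, which proves (7.5). □

### 7.3. Proof of Theorem 3.4

We superpose rare clusters on separated scales, in the manner of the classical counterexamples for mixing sequences (see [3]).

*Step 1: the scales.* For a subsequence $(n_k)$, put
$$\phi_k=f_{n_k},\qquad D_k=\big\lfloor\min\{n_k^{1/(a+1)},\phi_k^{-1/(a-1)}\}\big\rfloor\to\infty.$$
In both parts of the theorem, the hypothesis provides a subsequence with $\inf_k\phi_k^vD_k>0$. In part (ii) we may also require $D_k\asymp n_k^{1/(a+1)}$. Set
$$\lambda_k=D_k^{-(a+1)},\qquad\pi_k=(\phi_kD_k^{a-1})^{1/2}\le1,\qquad\mu_k=\pi_kD_k.$$
Then
$$\mu_k\to\infty,\qquad\lambda_k\mu_k^2=\phi_k,\qquad n_k\lambda_k\ge1,\qquad\lambda_kD_k\pi_k^2=\phi_k/D_k\le C\phi_k^{1+v}.\tag{7.6}$$
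In part (ii), $n_k\lambda_k=O(1)$. Thin the subsequence so that $\mu_k\ge2$, $D_{k+1}\ge2D_k$, $\phi_1\le1/2$, $\phi_{k+1}\le\phi_k/4$ and $n_k\phi_{k+1}\to0$.

*Step 2: the models.* All random choices below are independent. For every $k$ and $t\in\mathbb Z$, a cluster of level $k$ is born at time $t$ with probability $\lambda_k$. It carries a fair sign, and it claims each of the times $t+1,\dots,t+D_k$ with probability $\pi_k$.

The expected number of level-$k$ claims on a given time is $\phi_k/\mu_k$, which is summable. A claimed time is assigned to the claiming cluster of highest level, and to the oldest one in case of a tie. Let $w_k\le\phi_k/\mu_k$ be the probability of assignment to level $k$, and let $w=\sum w_k\le1/3$.

If time $i$ is assigned to level $k$, let $U_i$ be uniform on $(\phi_k/2,\phi_k)$. If it is unassigned, let $U_i=U_i^0$, where the $U_i^0$ are i.i.d. on $(0,1)$ with density
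$$(1-w)^{-1}\Big\{1-\sum_k(2w_k/\phi_k)1_{(\phi_k/2,\phi_k)}\Big\}.$$
This density takes values in $[0,3/2]$, and each $U_i$ is uniform on $(0,1)$.

Given $\vartheta\in\{0,1\}^{\mathbb N}$, let $\varepsilon_i$ be the sign of the cluster if $i$ is assigned to a level $k$ with $\vartheta_k=1$. Otherwise let $\varepsilon_i$ be a fair sign attached to time $i$ alone. Put $Y_i=\varepsilon_i$.

Finally, let $J(u)=\max(\{1\}\cup\{n:f_n\ge u\})$ and $Q(u)=\int_0^uds/J(s)$. Take $X_i=Q(U_i)$, viewed as a constant curve, with $\chi=0$ and $h=Q(f_n)$. Then $F=f_n$, $h\le1/n$, and $F_\chi$ is locally Lipschitz on $(0,\infty)$.

*Step 3: admissibility.* Assumptions (A1), (A2) and (B1) are immediate. Assumption (B2) holds because all covariances of the $\xi_i$ are nonnegative.

Deleting the clusters born before time 0 makes the observations at times $\ge j$ independent of those at times $\le0$. The deletion changes the former with probability at most $\sum_{D_k>j}\lambda_kD_k\le2j^{-a}$. This gives (A3).

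For (A4), bound $1\{U_i\le u\}$ by $H_i$, defined as $1\{U_i^0\le u\}$ plus the number of claims on $i$ from levels with $\phi_k<2u$. Then $EH_i\le Cu$. For $i\ne j$, (7.6) gives
$$\operatorname{Cov}(H_i,H_j)\le\sum_{\phi_k<2u}\lambda_kD_k\pi_k^2\le Cu^{1+v}.$$
Hence $P(U_i\le u,\,U_j\le u)\le Cu^{1+v}$.

By Section 4.2, (A5) holds when $b\to0$ slowly. For fixed $b$, the ergodic Glivenko–Cantelli theorem shows that $\widehat m_b\to0$ uniformly on the support of $X_1$. So (3.1) also holds when $b\to0$ slowly enough.

*Step 4: the law of $T_n$ along $n=n_k$.* We drop the index $k$ from $\phi,D,\lambda,\mu$. There are four kinds of times in $[1,n]$.

- With probability $1-O(n\phi_{k+1})\to1$, no level above $k$ claims any of them.
- Times assigned to levels below $k$ lie outside the ball.
- The number of times assigned to level $k$ has mean at most $N/\mu=o(N)$.
- Given the assignment, the number $N_0$ of unassigned times in the ball is binomial. The number of trials is $(1-w)n\{1+o_P(1)\}$, and the success probability is $\phi\{1+o(1)\}/(1-w)$.

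Thus $N_0/N\to1$ and $\sum I_i/N\to1$ in probability.

Let $Z_n$ be $N^{-1/2}$ times the sum of the $N_0$ signs at these unassigned times. For a level-$k$ cluster born at $t$, let $\sigma_t$ be its sign and $M_t$ the number of times in $[1,n]$ assigned to it. Put $W_n=N^{-1/2}\sum_t\sigma_tM_t$. Then
$$EW_n^2\le(n+D)\lambda(\mu^2+\mu)/N=O(1),\qquad T_n=Z_n+\vartheta_kW_n+o_P(1),$$
uniformly in $\vartheta$. Conditioning on everything except the signs in $Z_n$, we obtain, uniformly in $z>0$ and $\vartheta$,
$$P(|T_n|\le z)=E\{\Phi(z-\vartheta_kW_n)-\Phi(-z-\vartheta_kW_n)\}+o(1).\tag{7.7}$$

We next show that $W_n$ is not negligible. Let $\Gamma$ count the level-$k$ clusters born in $[0,n-D]$. Let $\Gamma'$ count those among them with $\mu/2\le M_t\le3\mu/2$.

A cluster makes a binomial number of claims, with mean $\mu\to\infty$. It keeps all of them unless it overlaps another level-$k$ cluster, which has probability at most $2D\lambda\to0$, or a higher level intervenes. Hence $E(\Gamma-\Gamma')=o(n\lambda)$.

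Now $\mu^2/N=1/(n\lambda)\le1$, and $0\le\cos x\le e^{-x^2/2}$ on $[0,3/2]$. Therefore
$$E\cos W_n=E\prod_t\cos(M_t/\sqrt N)\le Ee^{-\Gamma'/(8n\lambda)}\le Ee^{-\Gamma/(8n\lambda)}+o(1)\le e^{-1/9}+o(1).$$
The last step uses that $\Gamma$ is binomial with mean $n\lambda\{1+o(1)\}$, and that $1-e^{-x}\ge15x/16$ for $0\le x\le1/8$.

It follows that $P(|W_n|>\eta)\ge\eta$ for some $\eta>0$ and all large $k$. The function $\Phi(z-x)-\Phi(-z-x)$ is strictly decreasing in $|x|$. So for every $z>0$, (7.7) gives a constant $c(z)>0$ such that, uniformly in $\vartheta$,
$$P(|T_n|\le z)\ \begin{cases}=2\Phi(z)-1+o(1)&\text{if }\vartheta_k=0,\\ \le2\Phi(z)-1-c(z)+o(1)&\text{if }\vartheta_k=1.\end{cases}\tag{7.8}$$

*Step 5: conclusion.* For (i), take $\vartheta\equiv1$. Since $\varepsilon_i^2=1$ and $\sum I_i/N\to1$, (7.1) holds along $(n_k)$ with $\nu_n=\tau_n=1$. By (A5), $\widehat\beta_n=o_P(1)$. The proof of (7.5) in Section 7.1 used only (7.1), (A5), (3.1) and ergodicity. So for both bootstraps the conditional law of $T_n^*$ tends to $\mathcal N(0,1)$ along $(n_k)$.

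Comparing with (7.8) shows that $\Delta_n$ does not tend to 0. With $z=\Phi^{-1}(1-\alpha/2)$, the coverage of (3.2) along $(n_k)$ is at most $1-\alpha-c(z)+o(1)$.

For (ii) we use a two-point argument. Let $\vartheta'$ differ from $\vartheta$ in coordinate $k$ only. By (7.8), the two distribution functions of $T_{n_k}$ are at least $2\delta$ apart in the supremum norm, for a fixed $\delta>0$ and all large $k$.

The two samples coincide if no level-$k$ cluster is born in $[-D,n]$. Since $n\lambda=O(1)$, this event has probability $(1-\lambda)^{n+D+1}\ge c_0>0$. Let $p_k(\vartheta)$ be the probability, under $\vartheta$, that $\widehat G_{n_k}$ has error at least $\delta$. Then $p_k(\vartheta)+p_k(\vartheta')\ge c_0$.

Averaging over independent fair bits gives $\int p_k(\vartheta)\,d\vartheta\ge c_0/2$ for all large $k$. By dominated convergence, there is a $\vartheta$ for which $p_k(\vartheta)$ does not tend to 0. □
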